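\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Safe Online Reinforcement Learning in the Linear Quadratic Regulator with Bounded Controls: $\log T$-Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to control an unknown linear system with quadratic cost and Gaussian noise requires regret of order $\sqrt T$ when the controls are unrestricted. We prove that a hard bound on the controls lowers the optimal rate to $\log T$. The result holds in every dimension and for every compact convex set of permitted controls with the origin in its interior. Regret is measured against the best of all controllers that obey the bound and know the dynamics. Our algorithm is given no estimate of the dynamics, no stabilizing controller and no horizon. It applies to every system on which a finite average cost is possible, including underactuated chains of integrators. Its expected regret is $O(\log T)$ whenever the state matrix is invertible and the input matrix has full column rank, and $O(\sqrt T\log^2T)$ in all cases. We give lower bounds of order $\log T$ and $\sqrt T$ for these two statements. The main step is to show that the optimal constrained controller, which has no closed form, has finite state moments of every order and can be approximated from an inexact model with a loss that is quadratic in the model error.
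\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Online learning of the linear quadratic regulator (LQR) is the standard model for reinforcement learning with continuous states and actions. Its optimal regret grows like $\sqrt T$ \citep{abbasi2011regret,simchowitz2020naive,ziemann2024regret}. The cause is that the optimal controller is linear. Data generated by a linear feedback cannot separate the effect of the state from the effect of the control, so a learner has to keep paying for exploration.

\citet{schiffer2024general,schiffer2025sqrt} discovered that safety constraints can remove this cause. They study one-dimensional systems whose expected next state must lie in an interval. When the constraint matters, their controllers are non-linear, and the non-linearity identifies the dynamics at the fast rate $t^{-1/2}$. Their regret bound is nevertheless $\tilde O(\sqrt T)$. The fast rate is spent on two losses that they bound to first order in the estimation error: the loss from planning with a wrong model, and the margin needed to respect a constraint that depends on the unknown dynamics. This raises the question of how much the exploration created by a constraint is worth when no margin is needed.

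\subsection{Setting and Motivation}
We answer this question for a hard bound on the controls. Every physical actuator has such a bound, and a learner can obey it exactly without knowing the dynamics. The discussion section of \citet{schiffer2025sqrt} leaves open control constraints, higher dimensions, and systems with unbounded noise that cannot be controlled in one step. Our setting has all three features. As an example, think of a vehicle holding its position in random wind with limited thrust.

The example also shows the difficulty. Under Gaussian noise, the only linear feedback that obeys the bound is zero, and the uncontrolled vehicle drifts away. Large displacements cannot be removed at a geometric rate. Moreover, an arbitrarily small estimation error can produce a model in which every bounded controller has infinite average cost. Thus the usual tools of LQR learning, namely Riccati perturbation theory, exponential stability and an initial stabilizing gain, are unavailable.

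\subsection{Our Contribution}
Our main result can be summarized as follows.

\begin{thm}[Informal]
Consider LQR with Gaussian noise, unknown dynamics $(A,B)$ and a hard bound on the controls. One algorithm, using no prior information about $(A,B)$, has expected regret $O(\log T)$ against the best safe controller on every system that admits a finite average cost and has $A$ invertible and $B$ of full column rank. No algorithm has regret $o(\log T)$ on all of these systems.
\end{thm}

The bound on the controls may be arbitrarily tight or arbitrarily loose, and it affects only the constant. In this asymptotic sense, the $\sqrt T$ rate of LQR learning depends on having unlimited actuators. Without the rank conditions, the same algorithm has regret $\tilde O(\sqrt T)$, and we show that redundant actuators can force this rate.

The proof develops a perturbation theory for the exact optimal constrained controller. In particular, Lemma~\ref{lem:ce} is a second-order counterpart, valid in every dimension, of the first-order continuity result of \citet[Lemma 1]{schiffer2025sqrt} for scalar truncated linear controllers.

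\subsection{Related Work}
For constrained LQR with bounded noise, \citet{dean2019safely} give safe identification and suboptimality guarantees, and \citet{li2021safe} prove $\tilde O(T^{2/3})$ regret against safe linear controllers. \citet{schiffer2025sqrt} prove $\tilde O(\sqrt T)$ regret in one dimension against truncated linear controllers. \citet{hutchinson2026rate} prove $\tilde O(\sqrt T)$ regret in any dimension for Gaussian noise and chance constraints. They assume a known safe stabilizing controller and use a linear baseline, and they note that linear controllers cannot handle hard input constraints. These works allow state constraints, which we do not, so our theorem does not contain theirs. The idea that a constraint provides exploration is due to \citet{schiffer2024general}.

For unconstrained LQR, logarithmic or polylogarithmic regret is known under additional structure. Examples are a known state or input matrix \citep{cassel2020log}, suitable parametric families \citep{liu2026controller}, and singular input penalties \citep{vignola2026polylog}. \citet{wang2025log} obtain logarithmic regret in non-linear control by assuming regularity of the closed loop and persistent excitation of the optimal policy. We use the same principle, that excitation together with a quadratic loss gives a logarithmic rate. Our work lies in proving these properties. For unconstrained LQR, the quadratic loss was established by \citet{mania2019certainty}.

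A separate literature studies stability under bounded controls. The criterion in Proposition~\ref{prop:feas} is due to \citet{yang1997global} for noiseless systems. Its stochastic version was stated by \citet{stoorvogel2004}; see also \citet{ramponi2010} and \citet{chatterjee2012}. For unknown systems, \citet{siriya2022} prove mean-square boundedness in one dimension. \citet{siriya2023} prove a stability bound when $\|A\|\le1$, under assumptions on excitation and control authority, and \citet{lei2026} prove stability bounds for learning-based model predictive control. To our knowledge, no earlier work obtains logarithmic regret against the optimal controller under hard control bounds and unbounded noise.

\section{Preliminaries}

\subsection{Dynamics and Cost}
The state $x_t\in\R^n$ starts at $x_0=0$ and evolves under the control $u_t\in\R^m$ as
\[
x_{t+1}=Ax_t+Bu_t+w_t=\theta^*z_t+w_t,\qquad w_t\stackrel{\text{i.i.d.}}{\sim}N(0,I).
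\]
Here $z_t=(x_t,u_t)$, and $\theta^*=[A\ B]$ is unknown. Any known non-singular noise covariance reduces to this case by a change of coordinates. The cost of a step is $g(z)=x^\top Qx+u^\top Ru$ for known $Q,R\succ0$. A controller chooses $u_t$, possibly at random, as a function of $(z_0,\dots,z_{t-1},x_t)$. Its expected total cost is
\[
\mathrm{Cost}_T=\E\Big[x_T^\top Qx_T+\sum_{t<T}g(z_t)\Big].
\]

\subsection{Safety Constraints}
We are given a compact convex set $U\subset\R^m$ with $0$ in its interior.

\begin{definition}
A controller is \emph{safe} if $u_t\in U$ for all $t$ with probability one.
\end{definition}

From now on, $z=(x,u)$ always denotes a point of $\R^n\times U$.

\subsection{Baseline Class}
Our baseline is the class of all safe controllers. For a function $f$ on $\R^n$, write $\bar f(y)=\E f(y+w)$ with $w\sim N(0,I)$. For any model $\theta\in\R^{n\times(n+m)}$, let $V_0^\theta(x)=x^\top Qx$ and
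\[
V^\theta_{k+1}(x)=\min_{u\in U}\{g(z)+\bar V^\theta_k(\theta z)\},\qquad
\pi^\theta_k(x)=\argmin_{u\in U}\{g(z)+\bar V^\theta_k(\theta z)\}.
\]
These are defined whether or not $\theta$ is stable. We abbreviate $V_k=V_k^{\theta^*}$. By dynamic programming, $V_T(0)$ is the smallest value of $\mathrm{Cost}_T$ among safe controllers that know $\theta^*$. The regret of a safe controller is
\[
\Reg_T(\theta^*)=\mathrm{Cost}_T-V_T(0).
\]
We use expected regret because realized costs fluctuate on the scale $\sqrt T$ even when $\theta^*$ is known.

\subsection{Initial Uncertainty}
The learner has no initial uncertainty set and no initial controller. Our only standing assumption is the following, where $\rho$ denotes the spectral radius.

\begin{assum}\label{ass}
The pair $(A,B)$ is stabilizable and $\rho(A)\le1$.
\end{assum}

This says exactly that the problem with known dynamics has a finite average cost.

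\begin{proposition}\label{prop:feas}
Assumption~\ref{ass} holds if and only if $\sup_TV_T(0)/T<\infty$.
\end{proposition}

We include a proof in Appendix~\ref{app:feas}. Note that $A$ may have Jordan blocks of any size on the unit circle.

\subsection{Problem Statement}
\begin{problem}[LQR Learning with Bounded Controls]
Find a safe controller that depends only on $(Q,R,U)$ and whose regret grows as slowly as possible for every $\theta^*$ satisfying Assumption~\ref{ass}.
\end{problem}

Throughout, $C$ and $c$ are positive constants that may depend on $(\theta^*,Q,R,U)$ and may change from line to line. Subscripts indicate further dependence. We write $\br x=1+|x|$ and $\|X\|_p=(\E|X|^p)^{1/p}$.

\section{Theoretical Results}
Let $\pi=\lim_k\pi_k^{\theta^*}$ be the optimal stationary controller. This limit exists by Lemma~\ref{lem:ce} below. We call $\theta^*$ \emph{non-degenerate} if the values of $\pi$ span $\R^m$.

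\begin{thm}\label{thm:main}
Algorithm~\ref{alg} is safe and depends only on $(Q,R,U)$. For every $\theta^*$ satisfying Assumption~\ref{ass}, the following hold for all $T\ge2$.
\begin{enumerate}
\item[(a)] If $\theta^*$ is non-degenerate, then $\Reg_T(\theta^*)\le C\log T$. This is the case whenever $A$ is invertible and $B$ has rank $m$.
\item[(b)] In all cases, $\Reg_T(\theta^*)\le C\sqrt T\log^2T$.
\end{enumerate}
\end{thm}

The matrix $A$ is invertible for every system obtained by sampling a continuous-time linear system. The next theorem shows that the rate in (a) is optimal, and that the rate in (b) is optimal up to logarithms.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $(A,B)$ satisfy Assumption~\ref{ass}, with $A$ invertible and $B$ of rank $m$. There are $S>1$ and $c>0$ such that, for all large $T$, every safe controller satisfies
\[
\int_1^S\min\{\Reg_T([A\ \ sB]),\log T\}\,ds\ge c\log T.
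\]
\item[(b)] Let $n=1$, $m=2$, $Q=1$ and $R=I$, let $U$ be the unit disc, and let $B_\phi=(\cos\phi,\sin\phi)$. For all large $T$, every safe controller satisfies
\[
\int_0^{2\pi}\min\{\Reg_T([\tfrac12\ \ B_\phi]),\sqrt T\}\,d\phi\ge c\sqrt T.
\]
\end{enumerate}
\end{thm}

By dominated convergence, no controller has regret $o(\log T)$ for almost every system in the first family, or $o(\sqrt T)$ for almost every system in the second.

Both theorems rest on three properties of the problem with known dynamics, each of which holds under Assumption~\ref{ass}. The first describes the relative value function.

\begin{lemma}\label{lem:value}
There are $J^*\ge0$ and a convex, continuously differentiable function $h\ge1$ such that
\begin{equation}\label{eq:bellman}
h(x)+J^*=\min_{u\in U}\{g(z)+\bar h(\theta^*z)\}.
\end{equation}
Let $\pi(x)$ be the minimizer and let $\delta=1/(2n+1)$. Then:
\begin{enumerate}
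\item[(i)] $c\br x^2\le h(x)\le C\br x^{2n+1}$, $\ h(x+y)\le C(h(x)+h(y))$, and $h(\theta^*z)\le Ch(x)$;
\item[(ii)] $|\nabla h(x)|\le Ch(x)^{1-\delta}$;
\item[(iii)] $|\pi(x)-\pi(y)|+|\nabla h(x)-\nabla h(y)|\le C(h(x)+h(y))|x-y|$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:value}. Optimality directly bounds only the second moment of the state. The next lemma, proved in Appendix~\ref{app:moments}, bounds all moments.

\begin{lemma}\label{lem:moments}
If $x_t$ follows the controller $\pi$ from $x_0=x$, then for all $p,t\ge1$,
\[
\|h(x_t)\|_p\le C_p\big(1+h(x)\min\{1,h(x)/t\}\big).
\]
\end{lemma}

Define the one-step excess cost $\Delta(z)=g(z)+\bar h(\theta^*z)-h(x)-J^*\ge0$. The third lemma, proved in Appendix~\ref{app:ce}, bounds the excess cost of planning with a wrong model over a finite horizon.

\begin{lemma}\label{lem:ce}
There is an integer $a\ge2n+1$, depending only on $n$, with the following property. If $\ell$ is sufficiently large, $\ell^{-39n}\le\epsilon\le\ell^{-13n}$ and $\|\theta-\theta^*\|\le\epsilon$, then for all $x$,
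\[
|\pi^\theta_\ell(x)-\pi(x)|\le C\epsilon\br x^a,\qquad \Delta(x,\pi_\ell^\theta(x))\le C\epsilon^2\br x^{2a}.
\]
\end{lemma}

The model $\theta$ need not satisfy Assumption~\ref{ass}, and $C$ does not depend on $\ell$.

\section{Proof Sketch of Theorem~\ref{thm:main}}
The algorithm uses the regularized least-squares estimate
\[
\Lambda_t=I+\sum_{i<t}z_iz_i^\top,\qquad \hat\theta_t=\Big(\sum_{i<t}x_{i+1}z_i^\top\Big)\Lambda_t^{-1}.
\]
It also uses independent random controls $\omega_t$, uniform on a fixed ball in $U$ centered at $0$. Its parameters, which we have not optimized, are
\[
\ell_t=\lfloor t^{1/(65n)}\rfloor,\qquad \alpha=\frac1{10a},\qquad \beta=\frac{\alpha}{3n^2},\qquad \nu=\frac1{8n}.
\]

\begin{algorithm}[ht]
\caption{Certainty Equivalence with Bounded Controls}\label{alg}
\begin{algorithmic}[1]
\For{each time $t$ at which \textsc{Recover} is not already running}
\If{$|x_t|>t^\alpha$} call \textsc{Recover}$(t)$
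\ElsIf{$t$ is a perfect square and $\lambda_{\min}(\Lambda_t)<t^{3/4}$} use $u_t=\omega_t$
\Else{} use $u_t=\pi_{\ell_t}^{\hat\theta_t}(x_t)$ \Comment{a \emph{greedy} step}
\EndIf
\EndFor
\Procedure{Recover}{$s$}
\State Set $S=2s^2$ and use $u_t=\omega_t$ for $s\le t<S$.
\For{$L\in\{n,2n,4n,\dots\}$ with $S^\beta\le L\le S^{1-\nu}$, in decreasing order}
\State Let $\tilde x_0$ be the current state and let $\tilde x_{i+1}=\hat\theta_S(\tilde x_i,\tilde u_i)$.
\State Choose $(\tilde u_0,\dots,\tilde u_{L-1})\in U^L$ minimizing $|\tilde x_L|$ and apply these controls.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Exploration from the constraint.}
Suppose that $v_1\cdot x+v_2\cdot\pi(x)=0$ for all $x$. Since $\pi$ is bounded, $v_1=0$, and non-degeneracy then gives $v_2=0$. Gaussian noise reaches every region, so the optimal controller excites all directions. As a result, $\hat\theta_t$ has error of order $t^{-1/2}$. By Lemma~\ref{lem:ce}, step $t$ then has expected excess cost $O(1/t)$, and these terms sum to $O(\log T)$.

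\paragraph{Moments of the optimal controller.}
The usual drift argument applied to $h^p$ breaks down when $A$ has Jordan blocks of different sizes, because these evolve on different time scales. We use duality instead. The sum of $|\nabla\bar h|$ along an optimal excursion measures how much a small adversarial disturbance would cost. We construct a safe controller that tolerates every such disturbance, which bounds this sum. The bound forces the cost of an excursion to concentrate.

\paragraph{Starting without information.}
During the first part of \textsc{Recover}, the state grows polynomially. The estimate improves fastest in the directions in which the state grows fastest, and it becomes accurate enough to steer the state back. Afterwards, a change of measure transfers Lemma~\ref{lem:moments} to the algorithm and shows that late calls to \textsc{Recover} are very unlikely. Appendix~\ref{app:main} contains the full proof.

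\section{Discussion}
Our constants depend on the system and on $U$. We expect them to be large when the bound on the controls is rarely reached, and we do not quantify the transition from the $\sqrt T$ regime. The algorithm solves finite-horizon dynamic programs exactly, and we make no claim about running time. The proof uses the smoothness and the full support of Gaussian noise. With bounded noise and a loose constraint, the optimal controller can be linear on all reachable states, so some condition on the noise is needed.

Proposition~\ref{prop:feas} also bears on the question of \citet{schiffer2025sqrt} of how to define safety for underactuated systems with unbounded noise. One option is to constrain $m$ expected outputs, $H(Ax_t+Bu_t)\in U$, where $HB$ is invertible. Treating this vector as the control gives our problem with state matrix $A_0=A-B(HB)^{-1}HA$ and a cost comparable to ours. Such a constraint therefore allows a finite average cost exactly when $(A,B)$ is stabilizable and $\rho(A_0)\le1$. Learning under it requires a safety margin, and its optimal regret is not settled here.

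\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{abbasi2011regret} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011improved} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Burkholder(1973)]{burkholder1973} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42, 1973.
\bibitem[Cassel et~al.(2020)]{cassel2020log} A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. \emph{ICML}, 2020.
\bibitem[Chatterjee et~al.(2012)]{chatterjee2012} D.~Chatterjee, F.~Ramponi, P.~Hokayem, and J.~Lygeros. On mean square boundedness of stochastic linear systems with bounded controls. \emph{Systems \& Control Letters}, 61, 2012.
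\bibitem[Dean et~al.(2019)]{dean2019safely} S.~Dean, S.~Tu, N.~Matni, and B.~Recht. Safely learning to control the constrained linear quadratic regulator. \emph{American Control Conference}, 2019.
\bibitem[Garsia(1973)]{garsia1973} A.~M. Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem[Hern\'andez-Lerma and Lasserre(1996)]{hll1996} O.~Hern\'andez-Lerma and J.~B. Lasserre. \emph{Discrete-Time Markov Control Processes}. Springer, 1996.
\bibitem[Hutchinson et~al.(2026)]{hutchinson2026rate} S.~Hutchinson, N.~Jiang, and M.~Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.
\bibitem[Lei et~al.(2026)]{lei2026} C.~Lei, S.~Siriya, D.~Ne\v{s}i\'c, and Y.~Pu. Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise. arXiv:2607.13513, 2026.
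\bibitem[Li et~al.(2021)]{li2021safe} Y.~Li, S.~Das, J.~Shamma, and N.~Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.
\bibitem[Liu(2026)]{liu2026controller} Z.~Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\bibitem[Mania et~al.(2019)]{mania2019certainty} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.
\bibitem[Minty(1962)]{minty1962} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem[Pisier(1986)]{pisier1986} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.
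\bibitem[Ramponi et~al.(2010)]{ramponi2010} F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem, and J.~Lygeros. Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input. \emph{IEEE Transactions on Automatic Control}, 55(10), 2010.
\bibitem[Schiffer and Janson(2024)]{schiffer2024general} B.~Schiffer and L.~Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: Generalized baselines. arXiv:2410.21081, 2024.
\bibitem[Schiffer and Janson(2025)]{schiffer2025sqrt} B.~Schiffer and L.~Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.
\bibitem[Simchowitz and Foster(2020)]{simchowitz2020naive} M.~Simchowitz and D.~Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.
\bibitem[Simchowitz et~al.(2018)]{simchowitz2018} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
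\bibitem[Siriya et~al.(2022)]{siriya2022} S.~Siriya, J.~Zhu, D.~Ne\v{s}i\'c, and Y.~Pu. Learning-based adaptive control for stochastic linear systems with input constraints. arXiv:2209.07040, 2022.
\bibitem[Siriya et~al.(2023)]{siriya2023} S.~Siriya, J.~Zhu, D.~Ne\v{s}i\'c, and Y.~Pu. Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints. arXiv:2304.00569, 2023.
\bibitem[Stoorvogel et~al.(2004)]{stoorvogel2004} A.~A. Stoorvogel, S.~Weiland, and A.~Saberi. On stabilization of linear systems with stochastic disturbances and input saturation. \emph{IEEE Conference on Decision and Control}, 2004.
\bibitem[Vignola et~al.(2026)]{vignola2026polylog} L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
\bibitem[Wang et~al.(2025)]{wang2025log} J.~Wang, B.~D. Lee, I.~Ziemann, and N.~Matni. Logarithmic regret for nonlinear control. arXiv:2501.10261, 2025.
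\bibitem[Yang et~al.(1997)]{yang1997global} Y.~Yang, E.~D. Sontag, and H.~J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. \emph{Systems \& Control Letters}, 30(5):273--281, 1997.
\bibitem[Ziemann and Sandberg(2024)]{ziemann2024regret} I.~Ziemann and H.~Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. \emph{IEEE Transactions on Automatic Control}, 2024.
\end{thebibliography}

\appendix

\section{Notation and Standard Facts}

\subsection{Notation}
The $\sigma$-field $\F_t$ is generated by $w_0,\dots,w_{t-1}$ and the controller's randomization through time $t$, and $\E_t=\E[\,\cdot\mid\F_t]$. We write $\poly(x)$ for a bound $C\br x^b$ in which $b$ depends only on $n$. Events indexed by $t$ hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability at most $C_qt^{-q}$ for every $q$.

Since $\|A^s\|\le C(1+s)^{n-1}$, every safe controller satisfies
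\begin{equation}\label{eq:crude}
\|x_t\|_p\le C_pt^n .
\end{equation}
Hence $\max_{i\le t}|z_i|\le t^{n+1}$ w.o.p. Also, the failure of a w.o.p.\ event contributes $O(t^{-q})$ to any moment of $x_t$, for every $q$.

\subsection{Convexity}
Let $f$ be convex with polynomial growth. Then $\bar f$ is convex and smooth, and
\begin{equation}\label{eq:smooth}
\nabla\bar f(y)=\E[f(y+w)w],\qquad \nabla^2\bar f(y)=\E[f(y+w)(ww^\top-I)].
\end{equation}
These two identities do not need convexity. The function $f^+(x)=\min_{u\in U}\{g(z)+\bar f(\theta^*z)\}$ is convex and continuously differentiable, and the minimizer is unique. At the minimizing $z$, the envelope theorem and first-order optimality give
\begin{gather}
\nabla f^+(x)=2Qx+A^\top\nabla\bar f(\theta^*z),\label{eq:env}\\
\nabla g(z)\cdot(z'-z)+\nabla\bar f(\theta^*z)\cdot\theta^*(z'-z)\ge\nabla f^+(x)\cdot(x'-x)\quad\text{for all }z'\in\R^n\times U.\label{eq:vi}
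\end{gather}

Next, let $F$ be strongly convex on a closed convex subset of a Hilbert space, and let $|\nabla\psi|\le\zeta$ on that set. If $u$ minimizes $F$ and $u'$ minimizes $F+\psi$, then
\[
c|u-u'|^2\le F(u')-F(u)\le\psi(u)-\psi(u')\le\zeta|u-u'|.
\]
Consequently,
\begin{equation}\label{eq:pert}
|u-u'|\le C\zeta,\qquad F(u')-F(u)\le C\zeta^2,\qquad |\min(F+\psi)-F(u)-\psi(u)|\le C\zeta^2 .
\end{equation}

\subsection{Probability}
We use three published inequalities. The Gaussian $L^1$ Poincar\'e inequality \citep{pisier1986} states that $\E|f(w)-\E f(w)|\le C\,\E|\nabla f(w)|$. The Burkholder--Rosenthal inequality \citep{burkholder1973} states that, for martingale differences $D_t$ with $\E_tD_t=0$ and for $p\ge2$,
\begin{equation}\label{eq:ros}
\E\max_{t\le T}\Big|\sum_{s<t}D_s\Big|^p\le C_p\,\E\Big[\Big(\sum_{t<T}\E_tD_t^2\Big)^{p/2}+\sum_{t<T}\E_t|D_t|^p\Big].
\end{equation}
In particular, if $\sup_t\|D_t\|_p<\infty$, then $\|\sum_{t<T}D_t\|_p=O(\sqrt T)$.

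Finally, by \citet[Theorem 1]{abbasi2011improved}, for each coordinate $j$ and with probability at least $1-e^{-b}$,
\[
\Big|\Lambda_t^{-1/2}\sum_{i<t}z_iw_{i,j}\Big|^2\le\log\det\Lambda_t+2b.
\]
We have $\hat\theta_t-\theta^*=(\sum_{i<t}w_iz_i^\top-\theta^*)\Lambda_t^{-1}$. Taking $b=\log^2t$ therefore shows that, for every safe controller,
\begin{equation}\label{eq:selfnorm}
\|(\hat\theta_t-\theta^*)\Lambda_t^{1/2}\|\le C\log t\quad\text{w.o.p.}
\end{equation}

\section{Proof of Lemma~\ref{lem:value}}\label{app:value}
Write $\R^n=E_0\oplus E_1\oplus\dots\oplus E_N$, where $E_0$ is the stable subspace of $A$ and each $E_j$ with $j\ge1$ is a real Jordan block with $|\lambda_j|=1$. Let $x^j$ be the component of $x$ in $E_j$. For $j\ge1$, choose coordinates $\xi_{j,1},\dots,\xi_{j,k_j}$ on $E_j$, complex if $\lambda_j$ is not real, such that
\[
\xi_{j,i}(Ax)=\lambda_j\big(\xi_{j,i}(x)+\xi_{j,i-1}(x)\big),\qquad \xi_{j,0}=0.
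\]
Then
\begin{equation}\label{eq:jordan}
\xi_{j,i}(A^sx)=\lambda_j^s\sum_{r=1}^i\binom s{i-r}\xi_{j,r}(x).
\end{equation}
For integers $L\ge1$, define
\[
|x|_L^2=\frac{|x^0|^2}L+\sum_{j,i}\frac{|\xi_{j,i}(x)|^2}{L^{2i}},\qquad \Gamma_L=\sum_{s<L}A^s(A^s)^\top .
\]
We will show that $h$ is comparable to the explicit function
\[
\Phi(x)=1+|x|^2+\sum_{j,i}|\xi_{j,i}(x)|^{(2k_j+1)/i}.
\]
The \emph{response} of a control sequence $u_0,\dots,u_{L-1}$ is $\sum_sA^{L-1-s}Bu_s$. We need two lemmas, which are proved in Appendices~\ref{app:scales} and \ref{app:ref}.

\begin{lemma}\label{lem:scales}
\begin{enumerate}
\item[(a)] If $L'\le L$, then $(L'/L)^n|x|_{L'}\le|x|_L\le(L'/L)^{1/2}|x|_{L'}$.
\item[(b)] If $s\le L$, then $|A^sx|_L\le C|x|_L$.
\item[(c)] We have $c|x|_L^2\le x^\top(L\Gamma_L)^{-1}x\le C|x|_L^2$ and
\[
\Big|\sum_{s<L}A^sd_s\Big|_L\le C\Big(\frac1L\sum_{s<L}|d_s|^2\Big)^{1/2}.
\]
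If the $d_s$ are independent, centered and uniformly sub-Gaussian, then $\sqrt L\,|\sum_{s<L}A^sd_s|_L$ has sub-Gaussian tails, uniformly in $L$.
\item[(d)] Let $L$ be a multiple of $n$, let $j\ge1$ and let $y\in E_j$. There are $L$ controls, linear in $y$ and of norm at most $C|y|_L$, whose response lies in $y+E_0$. Moreover, each of their $L/n$ consecutive $n$-step pieces has response in $E_0+E_j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ref}
There are $\eta>0$ and a safe controller with the following property. Suppose that $x_0=x$ and $x_{t+1}=\theta^*z_t+w_t+d_t$, where $d_t$ is $\F_t$-measurable and $|d_t|\le\eta$. Then every bounded stopping time $\tau$ satisfies
\[
\E\sum_{t\le\tau}|x_t|^2\le C_0(\Phi(x)+\E\tau).
\]
If $x=0$, then also $\E\sum_{t\le\tau}|x_t|^p\le C_p(1+\E\tau)$ for every $p\ge1$.
\end{lemma}

\paragraph{Existence and upper bound.}
We use the vanishing discount method \citep{hll1996}. For $\mu\in[1/2,1)$, let $W_\mu$ be the optimal $\mu$-discounted cost. It is convex, has quadratic growth, is at least $x^\top Qx$, and satisfies $W_\mu(x)=\min_u\{g(z)+\mu\bar W_\mu(\theta^*z)\}$. Put $h_\mu=W_\mu-\min W_\mu$ and $J_\mu=(1-\mu)\min W_\mu$, so that
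\begin{equation}\label{eq:disc}
h_\mu(x)+J_\mu=\min_{u\in U}\{g(z)+\mu\bar h_\mu(\theta^*z)\}.
\end{equation}
Lemma~\ref{lem:ref} with deterministic $\tau$ gives $J_\mu\le(1-\mu)W_\mu(0)\le C$.

Evaluating \eqref{eq:disc} at a minimizer of $W_\mu$ gives a point $z_\mu$ with $g(z_\mu)+\mu\bar h_\mu(\theta^*z_\mu)\le C$. Thus $z_\mu$ is bounded, and the integral of $h_\mu\ge0$ over any fixed ball is bounded uniformly in $\mu$. A convex function is at most its average over a unit ball around the point. Hence $h_\mu$ is bounded on every ball, uniformly in $\mu$.

Now run the controller of Lemma~\ref{lem:ref} from $x$, with $d_t=0$, until the first time $\tau$ at which $|x_t|^2\le2C_0$. Applying that lemma to $\tau\wedge T$ and letting $T\to\infty$ gives $\E\tau\le\Phi(x)$ and $\E\sum_{t<\tau}g(z_t)\le C\Phi(x)$. Since $W_\mu(x)\le\E[\sum_{t<\tau}g(z_t)+W_\mu(x_\tau)]$, we obtain $h_\mu\le C\Phi$.

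By convexity, along some sequence $\mu\to1$ we have $J_\mu\to J^*$ and $h_\mu\to h$ locally uniformly. Dominated convergence turns \eqref{eq:disc} into \eqref{eq:bellman}, with $0\le h\le C\Phi$.

\paragraph{Lower bound.}
Iterating \eqref{eq:bellman} along the controller $\pi$ gives
\[
h(x)\ge c\sum_{t<L}|\E x_t|^2-J^*L.
\]
The case $L=1$ gives $h(x)\ge c|x|^2-J^*$. Now fix $j\ge1$ and put $k=k_j$. By Lemma~\ref{lem:scales}(c), $|\xi_{j,k}(\E x_t-A^tx)|\le CL^k$ for $t<L$. By \eqref{eq:jordan},
\[
\sum_{t<L}|\xi_{j,k}(A^tx)|^2=L^{2k+1}\cdot\frac1L\sum_{t<L}\Big|\sum_{i=1}^k L^{i-k}\binom t{k-i}\frac{\xi_{j,i}(x)}{L^i}\Big|^2 .
\]
The average is a quadratic form in the variables $\xi_{j,i}(x)/L^i$. As $L\to\infty$, its matrix converges to the Gram matrix of linearly independent monomials on $[0,1]$. So, for all large $L$,
\[
h(x)\ge L^{2k+1}\big(c|x^j|_L^2-C\big).
\]
Let $M=\max_i|\xi_{j,i}(x)|^{1/i}$ and take $L=\lfloor c_1M\rfloor$ for a small constant $c_1$. Then $|x^j|_L\ge1/c_1$, so $h(x)\ge cM^{2k+1}$ once $M$ is large. After adding a constant to $h$, we have $h\ge1$ and $c\Phi\le h\le C\Phi$.

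\paragraph{Properties (i)--(iii).}
The inequalities in (i) hold for $\Phi$ by inspection, and hence for $h$. If $|y|=h(x)^\delta$, then (i) gives $\nabla h(x)\cdot y\le h(x+y)\le Ch(x)$, which is (ii).

By \eqref{eq:smooth} and (i), $\|\nabla^2\bar h(\theta^*z)\|\le Ch(x)$. Together with \eqref{eq:pert}, this shows that $\pi$ is $Ch(x)$-Lipschitz near $x$. Near $x$, the convex function $h$ is also a minimum of functions with Hessians at most $Ch(x)I$. So $\nabla h$ is $Ch(x)$-Lipschitz there. Since $h\le h(x)+h(y)$ on the segment from $x$ to $y$, (iii) follows.\qed

\subsection{Proof of Lemma~\ref{lem:scales}}\label{app:scales}
Part (a) follows from the definition, and (b) follows from \eqref{eq:jordan}.

For (c), replacing $I$ in $\sum_sA^sI(A^s)^\top$ by a fixed positive definite matrix changes the sum by bounded factors in the semidefinite order. We may therefore compute as if the coordinates $(x^0,\xi)$ were orthonormal. Then $\Gamma_L$ is block diagonal, and it is comparable to $I$ on $E_0$. On $E_j$, its $(i,i')$ entry divided by $L^{i+i'-1}$ converges, by \eqref{eq:jordan}, to
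\[
\int_0^1\frac{s^{i-1}}{(i-1)!}\,\frac{s^{i'-1}}{(i'-1)!}\,ds .
\]
This limit matrix is positive definite, and $\Gamma_L\succeq I$ for every $L$, so the first claim follows. The other two hold because the map $(d_s)\mapsto\Gamma_L^{-1/2}\sum_sA^sd_s$ has operator norm one.

For (d), stabilizability implies that the system is controllable modulo $E_0$. So every $d\in E_j$ is, modulo $E_0$, the response of $n$ controls that are linear in $d$. It therefore suffices to write $y=\sum_{s<L/n}A^{ns}d_s$ with $d_s\in E_j$ and $|d_s|\le C|y|_L$. Work in $E_j$ and set
\[
\Gamma'=\sum_{s<L/n}A^{ns}(A^{ns})^\top,\qquad d_s=(A^{ns})^\top\Gamma'^{-1}y.
\]
We have $\Gamma_L=\sum_{s<L/n}A^{ns}\Gamma_n(A^{ns})^\top\preceq C\Gamma'$. A unit vector $e\in E_j$ has $|e|_L\le C/L$. By (b) and (c), $d_s\cdot e\le CL|y|_L|A^{ns}e|_L\le C|y|_L$.\qed

\subsection{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
Each block $j\ge1$ runs its own sequence of cycles, starting at time $0$. A cycle that starts at time $t$ has as its length the smallest $L\in\{n,2n,4n,\dots\}$ with $|x_t^j|_L\le\gamma$. During the cycle, the block requests the controls of Lemma~\ref{lem:scales}(d) for $y=-A^Lx_t^j$. The controller applies the sum of all requests. This sum has norm at most $C\gamma$, and we fix $\gamma>0$ so that it lies in $U$.

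Fix $j$ and condition on $\F_t$ at the start of one of its cycles. By Lemma~\ref{lem:scales}(b,c), $\|x_s^j\|_p\le C_pL^{k_j}$ throughout the cycle. The expected sum of $|x_s^j|^p$ over the cycle is thus at most $C_pL^q$, where $q=pk_j+1$.

All cycles start at multiples of $n$, so the requests of other blocks during this cycle do not affect $x^j_{t+L}$. The block's own request cancels $A^Lx_t^j$. Hence $|x_{t+L}^j|_L\le C\eta+Z$, where $\sqrt LZ$ has sub-Gaussian tails. Fix $\eta$ so that $C\eta\le4^{-n}\gamma/2$. By Lemma~\ref{lem:scales}(a), the next length $L'$ is at most $\max(n,L/4)$ when $Z\le4^{-n}\gamma/2$, and it is always at most $CL(1+Z)^2$. Therefore
\[
\E_t(L')^q\le\tfrac12L^q+C_q.
\]

Let $t_r$ and $L_r$ be the start time and length of cycle $r$. The sum $\Sigma=\sum_r\E[L_r^q1_{t_r\le\tau}]$ is finite because $\tau$ is bounded. We have $\{t_{r+1}\le\tau\}\subseteq\{t_r\le\tau\}\in\F_{t_r}$, and at most $\tau+1$ cycles start by time $\tau$. So $\Sigma\le L_0^q+\Sigma/2+C_q(1+\E\tau)$, and
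\[
\E\sum_{t\le\tau}|x_t^j|^p\le C_p(L_0^q+1+\E\tau).
\]
If $p=2$, then $L_0^q\le C\Phi(x)$. If $x=0$, then $L_0=n$.

For the stable part, there is $\rho_0<1$ such that $|x_t^0|\le C\rho_0^t|x|+C\sum_{s<t}\rho_0^{t-1-s}\br{w_s}$. This gives $\sum_{t\le\tau}|x^0_t|^p\le C_p(|x|^p+\sum_{s<\tau}\br{w_s}^p)$. Wald's identity completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:feas}}\label{app:feas}
Sufficiency follows from Lemma~\ref{lem:ref}. If Assumption~\ref{ass} fails, there is a complex unit row vector $v$ with $vA=\lambda v$ such that either $|\lambda|>1$, or $|\lambda|=1$ and $vB=0$. In the first case, every safe controller has $|\E_1vx_t|\ge|\lambda|^{t-1}(|vx_1|-C)$. The last factor exceeds $1$ with probability at least $c$, so the cost grows exponentially. In the second case, $\E|vx_t|^2=t$, so the cost grows at least quadratically.\qed

\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
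Let $K=\{x:x^\top Qx\le J^*+1\}$ and $\tau=\min\{t\ge1:x_t\in K\}$. Put $D_t=h(x_{t+1})-\bar h(\theta^*z_t)$. Then $\E_tD_t=0$, and \eqref{eq:bellman} gives $h(x_{t+1})=h(x_t)+J^*-g(z_t)+D_t$. Hence
\begin{equation}\label{eq:exc}
h(x_t)+t\le h(x)+J^*+1+\sum_{s<t}D_s\qquad\text{for }t\le\tau.
\end{equation}
Optional stopping gives $\E\tau\le Ch(x)$ and $\E\sum_{t<\tau}g(z_t)\le Ch(x)$. Fix $T$ and let $\sigma=\tau\wedge T$.

\paragraph{Step 1: the total variation of the martingale.}
Let $p_t=\nabla\bar h(\theta^*z_t)$. Run the controller of Lemma~\ref{lem:ref} from $0$, with the same noise and with the disturbance $d_t=\eta p_t/|p_t|$ (or $0$ if $p_t=0$). Call its trajectory $z'_t$, and let $Y_t=\nabla h(x_t)\cdot(x_t'-x_t)$. The noise cancels in $x'_{t+1}-x_{t+1}$. So \eqref{eq:vi} and the convexity of $g$ give
\[
\E_tY_{t+1}=p_t\cdot\theta^*(z_t'-z_t)+\eta|p_t|\ge Y_t-g(z_t')+\eta|p_t|.
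\]
By the convexity of $h$, $-Y_0\le h(2x)$ and $Y_\sigma\le h(x'_\sigma)$. Lemmas~\ref{lem:value}(i) and \ref{lem:ref} now yield
\[
\eta\,\E\sum_{t<\sigma}|p_t|\le h(2x)+C\,\E\sum_{t\le\sigma}\br{x_t'}^{2n+1}\le Ch(x).
\]
By monotone convergence, the outer inequality also holds with $\tau$ in place of $\sigma$.

By \eqref{eq:env}, $|\nabla h(x_t)|\le C(1+g(z_t)+|p_t|)$. Also, $|\nabla h(x_\tau)|\le C$. The $L^1$ Poincar\'e inequality gives $\E_t|D_t|\le C\,\E_t|\nabla h(x_{t+1})|$. Combining these bounds,
\begin{equation}\label{eq:tv}
\E\sum_{t<\tau}(1+\E_t|D_t|)\le Ch(x).
\end{equation}

\paragraph{Step 2: moments of the total variation.}
This step is the argument of \citet{garsia1973}. Let
\[
a_t=(1+\E_t|D_t|)1_{t<\sigma},\qquad G_t=\sum_{s\le t}a_s,\qquad G=G_T,\qquad h_*=\max_{t\le\sigma}h(x_t).
\]
All of these have finite moments. By \eqref{eq:tv} and the Markov property, $\E_t\sum_{s\ge t}a_s\le Ch(x_t)1_{t<\sigma}$. For $p\ge2$,
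\[
G^p\le p\sum_ta_tG_t^{p-1}=p\sum_t(G_t^{p-1}-G_{t-1}^{p-1})\sum_{s\ge t}a_s .
\]
Conditioning term $t$ on $\F_t$ gives $\E G^p\le Cp\,\E[h_*G^{p-1}]$. By H\"older's inequality, $\|G\|_p\le Cp\|h_*\|_p$.

\paragraph{Step 3: moments of an excursion.}
For $y=\theta^*z_t$, Lemma~\ref{lem:value}(i,ii) gives $|h(y+w)-h(y)|\le Ch(x_t)^{1-\delta}\br w^{2n+2}$. So $\E_t|D_t|^q\le C_qh(x_t)^{(1-\delta)q}$ for every $q$. Split $|D_t|$ at the level $h(x_t)^{1-\delta/2}$, and use $q=2p/\delta$ above that level. For $t<\sigma$ and $p\ge2$, this gives
\[
\E_t|D_t|^p\le C_p\,h(x_t)^{(1-\delta/2)(p-1)}a_t .
\]
By \eqref{eq:ros}, H\"older's inequality and Step 2,
\[
\E\max_{t\le\sigma}\Big|\sum_{s<t}D_s\Big|^p\le C_p\,\E\Big[(h_*^{1-\delta/2}G)^{p/2}+h_*^{(1-\delta/2)(p-1)}G\Big]\le C_p\|h_*\|_p^{p(1-\delta/4)}.
\]
Then \eqref{eq:exc} gives $\|h_*\|_p\le Ch(x)+C_p\|h_*\|_p^{1-\delta/4}$, and therefore $\|h_*\|_p\le C_ph(x)$. Since $\sigma\le G$, letting $T\to\infty$ gives
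\[
\Big\|\max_{t\le\tau}h(x_t)\Big\|_p+\|\tau\|_p\le C_ph(x).
\]

\paragraph{Step 4: a fixed time.}
By the Cauchy--Schwarz and Markov inequalities,
\[
\|h(x_t)1_{\tau>t}\|_p\le C_ph(x)\min\{1,h(x)/t\}.
\]
On $\{\tau\le t\}$, decompose according to the last visit to $K$ up to time $t$. For $p\ge2$, the preceding bound then gives
\[
\E[h(x_t)^p1_{\tau\le t}]\le\sum_{r\ge0}\sup_{y\in K}\E[h(x_r)^p1_{\tau>r}\mid x_0=y]\le C_p .
\]
Adding the two parts proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:ce}}\label{app:ce}
We first state that the terminal cost and the initial state are forgotten faster than any power. The proof is in Appendix~\ref{app:forget}.

\begin{lemma}\label{lem:forget}
Let $x_t$ and $x_t'$ follow $\pi$ with the same noise, starting from $x$ and $0$. For all $k,q\ge1$,
\[
|\nabla V_k(x)-\nabla h(x)|+\|x_k-x_k'\|_2\le C_qk^{-q}h(x)^{3q+2}.
\]
\end{lemma}

\paragraph{Step 1: a bound that depends on the horizon.}
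Write $\theta=[\hat A\ \hat B]$. We have $\hat A^s-A^s=\sum_{r<s}\hat A^r(\hat A-A)A^{s-1-r}$, and $\epsilon\ell^n$ is small. By induction on $s\le\ell$,
\[
\|\hat A^s\|\le C\ell^{n-1},\qquad \|\hat A^s-A^s\|\le C\epsilon\ell^{2n-1}.
\]
For $k\le\ell$, consider the linear map from $x$ and the control and noise sequences $(\mathbf u,\mathbf w)$ to the states $(x_0,\dots,x_k)$. It has norm at most $C\ell^n$ under either model, and the two maps differ by at most $C\epsilon\ell^{2n}$.

We can write $V_k^\theta(x)=\min_{\mathbf u}F^\theta(x,\mathbf u)$, where $F^\theta$ is the expected total cost and $\mathbf u$ ranges over $U$-valued sequences adapted to the noise. This is a closed convex subset of $L^2$ that does not depend on $\theta$. The quadratic $F^\theta$ is strongly convex in $\mathbf u$, uniformly in $k$, and its gradient is $C\ell^{2n}$-Lipschitz. On the feasible set,
\[
\|\nabla F^\theta-\nabla F^{\theta^*}\|\le C\epsilon\ell^{3n+1/2}\br x.
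\]
By \eqref{eq:pert} and the envelope theorem, $|\nabla V_k^\theta(x)-\nabla V_k(x)|\le C\epsilon\ell^{6n}\br x$.

Set $f_k=V_k^\theta-h$ and $\epsilon'=\epsilon\ell^{6n}$, and note that $\ell(\epsilon')^2\le\epsilon$. Lemma~\ref{lem:forget} with $q=39n$ gives
\begin{equation}\label{eq:rough}
|\nabla f_k(x)|\le\epsilon'\poly(x)\qquad\text{for }\ell/2\le k\le\ell .
\end{equation}

\paragraph{Step 2: linearizing the Bellman recursion.}
The objective that defines $V^\theta_{k+1}$ exceeds the objective in \eqref{eq:bellman} by
\[
\psi_k(z)=\bar f_k(\theta z)+\bar h(\theta z)-\bar h(\theta^*z).
\]
By \eqref{eq:rough} and \eqref{eq:smooth}, $|\nabla_u\psi_k|\le\epsilon'\poly(x)$. Apply the last part of \eqref{eq:pert}, and then expand $\psi_k$ in $\theta$ around $\theta^*$. With $z=(x,\pi(x))$ and $\varphi(x)=\nabla\bar h(\theta^*z)\cdot(\theta-\theta^*)z$, this gives
\[
f_{k+1}(x)=J^*+\bar f_k(\theta^*z)+\varphi(x)+O\big((\epsilon')^2\poly(x)\big).
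\]
The only transition in this recursion is that of the optimal controller on the true system.

Iterate it $L=\lfloor\ell/2\rfloor$ times, once from $x$ and once from $0$, and subtract. Lemma~\ref{lem:moments} bounds the remainders. With $x_t$ and $x_t'$ as in Lemma~\ref{lem:forget},
\[
f_\ell(x)-f_\ell(0)=\E[f_{\ell-L}(x_L)-f_{\ell-L}(x_L')]+\sum_{t<L}\E[\varphi(x_t)-\varphi(x_t')]+O(\epsilon\,\poly(x)).
\]
By \eqref{eq:rough}, Cauchy--Schwarz and Lemma~\ref{lem:moments}, the first term is at most $\epsilon'\poly(x)\|x_L-x_L'\|_2$ in absolute value. This is at most $\epsilon\,\poly(x)$ by Lemma~\ref{lem:forget} with $q=6n$.

By Lemma~\ref{lem:value}(iii), $\varphi$ has local Lipschitz constant $\epsilon\,\poly(x)$. In the same way, Lemma~\ref{lem:forget} with $q=2$ bounds term $t$ of the sum by $\epsilon(1+t)^{-2}\poly(x)$. Thus
\[
|f_\ell(x)-f_\ell(0)|\le\epsilon\,\poly(x).
\]

\paragraph{Step 3: conclusion.}
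By \eqref{eq:smooth}, $|\nabla\bar f_\ell(y)|=|\E[(f_\ell(y+w)-f_\ell(0))w]|\le\epsilon\,\poly(y)$. So $|\nabla_u\psi_\ell|\le\epsilon\,\poly(x)$. The first two parts of \eqref{eq:pert} give the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:forget}}\label{app:forget}
\paragraph{The terminal cost.}
We test a monotonicity inequality at nearby points, a device due to \citet{minty1962}. Let $b_k=\nabla h-\nabla V_k$. Let $z_t$ follow $\pi$ from $x+y$, where $|y|\le1$. Let $z'_t$ follow the optimal $k$-step controller from $x$, with the same noise. Define
\[
\Psi_t=\E\big[(\nabla h(x_t)-\nabla V_{k-t}(x_t'))\cdot(x_t-x_t')\big],\qquad e_t=\|x_t-x_t'\|_2,\qquad \gamma_t=\|b_{k-t}(x_t)\|_2 .
\]
Apply \eqref{eq:vi} to each trajectory, with the other as the test point, and add. This gives
\begin{equation}\label{eq:diss}
\Psi_t-\Psi_{t+1}\ge2\,\E g(z_t-z_t')\ge c\max\{e_t^2,e_{t+1}^2\}.
\end{equation}
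Since $\nabla V_{k-t}$ is monotone, $\Psi_t\ge-\gamma_te_t$. Therefore
\begin{equation}\label{eq:psi0}
\Psi_0\ge c\sum_{i=1}^te_i^2-\gamma_te_t\qquad\text{for }1\le t\le k.
\end{equation}
Choose $y$ of length $s\in(0,1]$ in the direction of $-b_k(x)$. By Lemma~\ref{lem:value}(iii), $\Psi_0\le-s|b_k(x)|+Ch(x)s^2$, that is,
\begin{equation}\label{eq:minty}
|b_k(x)|\le Ch(x)s-\Psi_0/s .
\end{equation}
First take $s=1$ and $t=k$. Lemma~\ref{lem:moments} gives $\gamma_k\le Ch(x)$, so $-\Psi_0\le Ch(x)^2$. Hence $|b_k(x)|\le Ch(x)^2$ for all $k$ and $x$.

Next, fix a large $H$, let $L=\lceil H^2\rceil$, and put $r_k=\sup_{h(x)\le H}|b_k(x)|$. Suppose that $h(x)\le H$ and $k\ge2L$. For $L<t\le2L$, Lemma~\ref{lem:moments} gives $\|h(x_t)\|_p\le C_p$. With the bound just proved, this yields both $\gamma_t\le C$ and $\gamma_t\le r_{k-t}+C_qH^{-3q}$. Let $\gamma=H^{-3q}+\max_{L<t\le2L}\gamma_t$. Averaging \eqref{eq:psi0} over these $t$ gives
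\[
\Psi_0\ge\frac1L\sum_{t=L+1}^{2L}\big(c(2L+1-t)e_t^2-\gamma e_t\big)\ge-\frac{C\gamma^2\log L}L .
\]
Taking $s=\gamma H^{-3/2}$ in \eqref{eq:minty} gives $|b_k(x)|\le C\gamma H^{-1/2}\log H\le\gamma/2$. Thus
\[
r_k\le\tfrac12\max_{L<t\le2L}r_{k-t}+C_qH^{-3q}.
\]
Iterating from the bound $CH^2$ gives $r_k\le CH^22^{-\lfloor k/(2L)\rfloor}+C_qH^{-3q}$. With $H=k^{1/3}$, we get $|b_k(x)|\le C_qk^{-q}$ whenever $h(x)\le k^{1/3}$. For all other $x$, $|b_k(x)|\le Ch(x)^2\le Ck^{-q}h(x)^{3q+2}$.

\paragraph{The initial state.}
Now let both trajectories follow $\pi$, and define $\Psi_t$ with $h$ in place of $V_{k-t}$. Then $\Psi_t\ge0$, $\Psi_0\le Ch(x)^2$, and \eqref{eq:diss} still holds. Use Lemma~\ref{lem:value}(iii), and split according to whether $h(x_t)+h(x'_t)\le\sqrt k$. By Lemma~\ref{lem:moments},
\[
\Psi_t\le C\sqrt k\,e_t^2+C_qk^{-2q}h(x)^{4q+2}.
\]
With \eqref{eq:diss}, this gives $\Psi_{t+1}\le(1-ck^{-1/2})\Psi_t+C_qk^{-2q-1/2}h(x)^{4q+2}$. After $k$ steps,
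\[
ce_k^2\le\Psi_k\le C_qk^{-2q}h(x)^{4q+2},
\]
which implies the claim.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Every control used by Algorithm~\ref{alg} lies in $U$, so the algorithm is safe. For the regret we need two more lemmas, proved in Appendices~\ref{app:bench} and \ref{app:stable}.

\begin{lemma}\label{lem:bench}
Let $z_t$ be the trajectory of any safe controller, and let $z_t^*$ follow $\pi$ from $0$ with the same noise. Then
\[
c\sum_{t<T}\E|z_t-z_t^*|^2-C\le\Reg_T(\theta^*)\le\sum_{t<T}\E\Delta(z_t)+C.
\]
\end{lemma}

\begin{lemma}\label{lem:stable}
Under Algorithm~\ref{alg}, w.o.p.\ no step in $[t/2,t]$ belongs to a call of \textsc{Recover}, and $\|\hat\theta_t-\theta^*\|\le Ct^{-1/4}\log t$. Moreover, $\sup_t\|h(x_t)\|_p<\infty$ for every $p$.
\end{lemma}

Let $\epsilon_t=\max\{\|\hat\theta_t-\theta^*\|,t^{-1/2}\}$. For large $t$, we have $[t^{-1/2},t^{-1/5}]\subseteq[\ell_t^{-39n},\ell_t^{-13n}]$. So, by Lemma~\ref{lem:ce}, a greedy step with $t$ large and $\epsilon_t\le t^{-1/5}$ satisfies
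\begin{equation}\label{eq:greedy}
|u_t-\pi(x_t)|\le C\epsilon_t\br{x_t}^a,\qquad \Delta(z_t)\le C\epsilon_t^2\br{x_t}^{2a}.
\end{equation}
At every step, $c|u_t-\pi(x_t)|^2\le\Delta(z_t)\le Ch(x_t)$.

\paragraph{Part (b).}
By Lemma~\ref{lem:stable} and \eqref{eq:greedy}, $\|\Delta(z_t)\|_p\le C_pt^{-1/2}\log^2t$ if $t$ is not a square. At squares, $\|\Delta(z_t)\|_p\le C_p$. Hence
\begin{equation}\label{eq:sumdelta}
\Big\|\sum_{t<T}\Delta(z_t)\Big\|_p\le C_p\sqrt T\log^2T,
\end{equation}
and Lemma~\ref{lem:bench} gives (b).

\paragraph{Part (a).}
Suppose that $\theta^*$ is non-degenerate. With $D_i=h(x_{i+1})-\bar h(\theta^*z_i)$, we have the identity
\begin{equation}\label{eq:tele}
\sum_{i<t}g(z_i)=tJ^*+h(0)-h(x_t)+\sum_{i<t}\Delta(z_i)+\sum_{i<t}D_i .
\end{equation}
By \eqref{eq:sumdelta}, \eqref{eq:ros} and Markov's inequality, the last two sums are at most $t^{3/4}$ w.o.p. Therefore, w.o.p.,
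\begin{equation}\label{eq:typical}
\sum_{i<t}|z_i|^2\le Ct,\qquad \sum_{i<t}|u_i-\pi(x_i)|^2\le Ct^{3/4}.
\end{equation}

Let $\Sigma(y)$ be the second moment matrix of $(y+w,\pi(y+w))$. It is continuous in $y$, and we claim that it is positive definite. A null vector $(v_1,v_2)$ would satisfy $v_1\cdot x+v_2\cdot\pi(x)=0$ for all $x$, by continuity. Boundedness of $\pi$ then gives $v_1=0$, and non-degeneracy gives $v_2=0$.

Put $\check z_i=(x_i,\pi(x_i))$, so that $\E_i[\check z_{i+1}\check z_{i+1}^\top]=\Sigma(\theta^*z_i)$. By \eqref{eq:typical}, w.o.p.\ at least half of the points $\theta^*z_i$ with $i<t-1$ lie in a fixed ball. So $\sum_{i<t-1}\Sigma(\theta^*z_i)\succeq ctI$. By \eqref{eq:ros}, w.o.p.\ this sum is within $t^{3/4}$ of $\sum_{1\le i<t}\check z_i\check z_i^\top$. Finally, $z_iz_i^\top\succeq\frac12\check z_i\check z_i^\top-|u_i-\pi(x_i)|^2I$. Using \eqref{eq:typical} again, we conclude that
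\[
\Lambda_t\succeq ctI\quad\text{w.o.p.}
\]

In particular, step $t$ is greedy w.o.p., even if $t$ is a square. On the event $\Lambda_t\succeq ctI$,
\[
\|\hat\theta_t-\theta^*\|\le\frac Ct\Big(1+\Big\|\sum_{i<t}w_iz_i^\top\Big\|\Big).
\]
By \eqref{eq:ros} and Lemma~\ref{lem:stable}, the right side has $L^4$ norm $O(t^{-1/2})$. Then \eqref{eq:greedy} and Cauchy--Schwarz give $\E\Delta(z_t)\le C/t$. Lemma~\ref{lem:bench} gives regret at most $C\log T$.

It remains to check the sufficient condition. Let $A$ be invertible and let $B$ have rank $m$. By \eqref{eq:bellman}, $h(x)-x^\top Qx$ is convex. So $p\mapsto\bar h(Bp)$ is strongly convex, and its gradient maps $\R^m$ onto $\R^m$. For any $u\in U$, we can thus choose $v$ with
\begin{equation}\label{eq:onto}
2Ru+B^\top\nabla\bar h(B(v+u))=0.
\end{equation}
This implies $\pi(A^{-1}Bv)=u$. Hence $\pi$ takes every value in $U$, and $\theta^*$ is non-degenerate.\qed

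\subsection{Proof of Lemma~\ref{lem:bench}}\label{app:bench}
Let $Y_t=\nabla h(x_t^*)\cdot(x_t-x_t^*)$. Since $g$ is quadratic, \eqref{eq:vi} gives
\[
\E[g(z_t)-g(z_t^*)]\ge\E g(z_t-z_t^*)+\E Y_t-\E Y_{t+1}.
\]
We have $Y_0=0$. Completing the square in $x_T$ gives $x_T^\top Qx_T-Y_T\ge-\poly(x_T^*)$. By \eqref{eq:bellman} and Lemma~\ref{lem:moments}, $\sum_{t<T}\E g(z_t^*)=TJ^*+O(1)$. Summing over $t$, every safe controller satisfies
\[
\mathrm{Cost}_T\ge TJ^*+c\sum_{t<T}\E|z_t-z_t^*|^2-C.
\]
The controller $\pi$ has cost $TJ^*+O(1)$, so $V_T(0)=TJ^*+O(1)$. This proves the lower bound. The upper bound follows by taking expectations in \eqref{eq:tele}, because $x^\top Qx\le h(x)+J^*$.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
We use a form of the small-ball argument of \citet{simchowitz2018}, and a guarantee for \textsc{Recover} that is proved in Appendix~\ref{app:recover}.

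\begin{lemma}\label{lem:ball}
Let $y_1,\dots,y_M\in\R^d$ be adapted to a filtration. Suppose that, for every unit vector $v$, the conditional density of $v\cdot y_i$ given the past is at most $C_1$. Then, for $K\ge1$,
\[
\P\Big(\max_i|y_i|\le K\ \text{ and }\ \sum_iy_iy_i^\top\not\succeq cMI\Big)\le(CK)^de^{-cM}.
\]
\end{lemma}
\begin{proof}
Let $c_1=1/(4C_1)$. For fixed $v$, each event $|v\cdot y_i|\ge c_1$ has conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, at least $M/4$ of them occur, except with probability $e^{-cM}$. Take a union bound over a $c_1/(2K)$-net of the unit sphere.
\end{proof}

\begin{lemma}\label{lem:recover}
The following holds w.o.p.\ in $s$. If \textsc{Recover} is called at time $s$, then $\Lambda_S\succeq cSI$ for $S=2s^2$, and the call returns at a time $r\in[S,3S]$ with $h(x_r)\le Cr^\alpha$.
\end{lemma}

The bound $r\le3S$ holds surely. So a call that is running at time $t$ was made at a time $s\ge\sqrt{t/6}$. A union bound therefore lets us apply Lemma~\ref{lem:recover}, w.o.p.\ in $t$, to all calls that meet $[t/2,t]$.

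\paragraph{Step 1: estimation.}
Apply Lemma~\ref{lem:ball} to the vectors $(x_i,\omega_i)$, where $i$ ranges over the squares in $[t/2,t)$. W.o.p., their Gram matrix is at least $c\sqrt t\,I$. If $u_i=\omega_i$ at all of these times, then $\Lambda_t\succeq c\sqrt t\,I$. Otherwise, one such time either has $\lambda_{\min}(\Lambda_i)\ge i^{3/4}$ or lies in the loop of \textsc{Recover}, where $\Lambda_i\succeq ciI$. So $\Lambda_t\succeq c\sqrt t\,I$ in all cases. Then \eqref{eq:selfnorm} gives $\|\hat\theta_t-\theta^*\|\le Ct^{-1/4}\log t$ w.o.p.

\paragraph{Step 2: change of measure.}
Let $t$ be large, let $W=\lfloor t^{1/5}\rfloor$, and fix $r\in[t-W,t]$. Let $\sigma$ be the first time $i\ge r$ at which step $i$ belongs to \textsc{Recover} or $\epsilon_i>i^{-1/5}$. For $r\le i<t$, put
\[
b_i=B(u_i-\pi(x_i))1_{i<\sigma}.
\]
Before time $\sigma$ we have $|x_i|\le t^\alpha$, and the window contains at most one square. At all other times, \eqref{eq:greedy} gives $|b_i|\le Ct^{-1/5+a\alpha}=Ct^{-1/10}$. Hence $\sum_i|b_i|^2\le C$ surely.

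Define $x'_r=x_r$ and $x'_{i+1}=Ax'_i+B\pi(x_i')+b_i+w_i$. Then $x'_t=x_t$ on $\{\sigma\ge t\}$. Under the measure with density $Z=\exp(-\sum_ib_i\cdot w_i-\frac12\sum_i|b_i|^2)$, the process $x'$ follows $\pi$ with standard Gaussian noise. Also, $\E_rZ^{-1}\le C$. By Cauchy--Schwarz and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:transfer}
\big(\E_r[h(x_t)^p1_{\sigma\ge t}]\big)^{1/p}\le C_p\Big(1+h(x_r)\min\Big\{1,\frac{h(x_r)}{t-r}\Big\}\Big).
\end{equation}

\paragraph{Step 3: late calls are rare.}
Suppose that \textsc{Recover} is called at time $t$, so that $h(x_t)\ge ct^{2\alpha}$. Let $r$ be the smallest time in $[t-W,t]$ such that no step in $[r,t)$ belongs to a call. By Step 1, we may assume that $\sigma\ge t$ for this $r$. There are two cases.
\begin{itemize}
\item If $r=t-W$, then $h(x_r)\le Ct^{(2n+1)\alpha}\le Ct^{1/10}$. The right side of \eqref{eq:transfer} is at most $C_p$.
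\item If $r>t-W$, then a call returned at time $r$. By Lemma~\ref{lem:recover}, we may assume that $h(x_r)\le Ct^\alpha$. The right side of \eqref{eq:transfer} is at most $C_pt^\alpha$.
\end{itemize}
Apply Markov's inequality for each fixed $r$, and sum over $r$. Apart from the excluded events, a call at time $t$ has probability at most $C_pWt^{-\alpha p}$. Since $p$ is arbitrary, w.o.p.\ there is no call at time $t$. A union bound over call times $s\ge\sqrt{t/12}$ shows that, w.o.p., no call meets $[t/2,t]$.

Finally, for $r=t-W$ we now have $\sigma\ge t$ w.o.p., and on this event $h(x_r)\le Ct^{1/10}$. So \eqref{eq:transfer} and \eqref{eq:crude} give $\|h(x_t)\|_p\le C_p$.\qed

\subsection{Proof of Lemma~\ref{lem:recover}}\label{app:recover}
It suffices to analyze the safe controller that follows the algorithm before time $s$ and then calls \textsc{Recover} unconditionally. The lengths $L$ sum to at most $2S$, so $r\le3S$. Let $s$ be large, and let $k\in[S^{1-\nu}/2,S^{1-\nu}]$ be the first length.

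\paragraph{The state at time $S$.}
By Lemma~\ref{lem:scales}(c), the first $s$ controls contribute at most $C\sqrt{s/S}$ to $|x_S|_S$. The noise and the random controls contribute at most $S^{-1/2}\log S$ w.o.p. By Lemma~\ref{lem:scales}(a),
\begin{equation}\label{eq:start}
|x_S|_k\le CS^{n\nu}S^{-1/4}=CS^{-1/8}.
\end{equation}

\paragraph{The estimate at time $S$.}
For $s+k\le i<S$, let $y_i=(\Gamma_k^{-1/2}x_i,u_i)$. Given $\F_{i-k}$, the first component is a standard Gaussian vector plus an independent vector. The second component is independent of it and uniform on a ball. So Lemma~\ref{lem:ball} applies to each residue class of $i$ modulo $k$, and each class has at least $cS^\nu$ elements. Summing over the classes gives, w.o.p.,
\[
\Lambda_S\succeq cS\,\mathrm{diag}(\Gamma_k,I)\succeq cSI.
\]
By \eqref{eq:selfnorm} and Lemma~\ref{lem:scales}(c), $|(\hat\theta_S-\theta^*)z|\le C(\sqrt{k/S}\,|x|_k+S^{-1/2})\log S$. Put $\zeta=S^{-\beta/2}\log S$. Since $\beta<\nu$, we get
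\begin{equation}\label{eq:relative}
|(\hat\theta_S-\theta^*)z|\le\zeta(1+|x|_L)\qquad\text{for all $z$ and all }L\le k.
\end{equation}

\paragraph{The loop.}
We show by induction that the round of length $L$ starts at a state $x$ with $|x|_L\le S^{-\beta/3}$. For the first round this follows from \eqref{eq:start}.

Consider any plan $\tilde{\mathbf u}\in U^L$. Its predicted trajectory obeys $\tilde x_{i+1}=\theta^*\tilde z_i+d_i$, where $d_i=(\hat\theta_S-\theta^*)\tilde z_i$. By Lemma~\ref{lem:scales}(b,c) and \eqref{eq:relative},
\[
\max_i|\tilde x_i|_L\le C+C\zeta\big(1+\max_i|\tilde x_i|_L\big).
\]
So $\max_i|\tilde x_i|_L\le C$ and $|d_i|\le C\zeta$ for every plan. The vector $y=A^Lx+\sum_iA^{L-1-i}d_i$ then satisfies $|y|_L\le CS^{-\beta/3}$.

Map $\tilde{\mathbf u}$ to the sum over $j\ge1$ of the controls of Lemma~\ref{lem:scales}(d) for $-y^j$. For large $S$, this is a continuous map from $U^L$ to itself, so it has a fixed point by Brouwer's theorem. At the fixed point, $\tilde x_L\in E_0$. Since $|x^0|\le\sqrt L$, we then have $|\tilde x_L|\le C\rho_0^L\sqrt L+C\le C$, with $\rho_0<1$ as in Appendix~\ref{app:ref}. The plan chosen by the algorithm therefore also has $|\tilde x_L|\le C$.

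The true state at the end of the round is $x^+=\tilde x_L+\sum_iA^{L-1-i}(w_i-d_i)$, where $w_i$ now denotes the noise during the round. Since $L\ge S^\beta$, Lemma~\ref{lem:scales}(c) gives $|x^+|_L\le C\zeta$ w.o.p. If there is a next round, then $|x^+|_{L/2}\le2^nC\zeta\le S^{-\beta/3}$, which completes the induction.

The last round has $L\le2S^\beta$. So $|x_r|\le CS^{n\beta}$, and $h(x_r)\le CS^{n(2n+1)\beta}\le Cr^\alpha$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
The constants in Lemmas~\ref{lem:value}--\ref{lem:bench} depend on $B$ only through upper bounds on $\|B\|$ and on the norm of the linear map from $d$ to $n$ controls in the proof of Lemma~\ref{lem:scales}(d). They can therefore be chosen uniformly over the family in (b), and over any bounded range of $s\ge1$ in (a).

Fix a safe controller. Let $\pi_\theta$ be the optimal stationary controller for $\theta$, and let $e_t(\theta)=\E_\theta|z_t-z_t^*|^2$ as in Lemma~\ref{lem:bench}. Both parts use the following two-point bound, in the style of Le Cam.

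\begin{lemma}\label{lem:two}
Fix a ball $K\subset\R^n$, and let $\theta,\theta'$ belong to one of these families. Suppose that $e_{t-1}(\theta)\le1$, and that the two laws of $(z_0,\dots,z_{t-1})$ are within total variation distance $1/4$. Then
\[
e_t(\theta)+e_t(\theta')\ge c\|\pi_\theta-\pi_{\theta'}\|^2_{L^2(K)}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moments}, $\E_\theta|x_{t-1}|^2\le C$. So the common part of the two laws gives mass at least $1/2$ to histories with $|x_{t-1}|\le C'$, for a suitable constant $C'$. Given such a history, the density of $x_t$ is at least $c$ on $K$ under both systems. Given also $x_t$, the law of $u_t$ is the same under both. Since $|u-p|^2+|u-p'|^2\ge|p-p'|^2/2$,
\[
\E_\theta[|u_t-\pi_\theta(x_t)|^21_{x_t\in K}]+\E_{\theta'}[|u_t-\pi_{\theta'}(x_t)|^21_{x_t\in K}]\ge c\|\pi_\theta-\pi_{\theta'}\|_{L^2(K)}^2 .
\]
Each optimal controller is bounded and locally Lipschitz. So, under either system, $|u_t-\pi(x_t)|\le C|z_t-z_t^*|$ when $x_t\in K$.
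\end{proof}

\paragraph{Part (a).}
Write $\pi_s$, $h_s$ and $e_t(s)$ for the objects that belong to $[A\ \ sB]$. We first show that $\pi_s$ is not constant in $s$. Take distinct interior points $u,u'$ of $U$, and take $v,v'$ as in \eqref{eq:onto}. If $\pi_s=\pi_1$, then first-order optimality at $x=A^{-1}Bv$ gives
\[
2Ru+sB^\top\nabla\bar h_s(B(v+su))=0,
\]
and likewise for $u',v'$. Monotonicity of $\nabla\bar h_s$ then yields
\[
R(u-u')\cdot\big(v-v'+s(u-u')\big)\le0,
\]
which fails for large $s$. We can thus fix $S_0>1$ and a ball $K$ such that $\pi_{S_0}\ne\pi_1$ in $L^2(K)$. Put $S=S_0+1$, and write $\|\cdot\|$ for the norm of $L^2(K)$.

For nearby $s,s'\in[1,S]$, apply Lemma~\ref{lem:ce} to both systems, with the same model $\theta=[A\ \ sB]$, the same $\epsilon$ proportional to $|s-s'|$, and $\ell=\lfloor\epsilon^{-1/(13n)}\rfloor$. This gives $\|\pi_s-\pi_{s'}\|\le C|s-s'|$. As $\epsilon\to0$, it follows that $\epsilon^{-1}\int_1^{S_0}(\pi_{s+\epsilon}-\pi_s)\,ds\to\pi_{S_0}-\pi_1$. By Cauchy--Schwarz, for small $\epsilon$,
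\begin{equation}\label{eq:separation}
\int_1^{S_0}\|\pi_{s+\epsilon}-\pi_s\|^2\,ds\ge c\epsilon^2 .
\end{equation}

Take $\epsilon=c_1/\sqrt t$ with $c_1$ small. Since the controls are bounded, the Kullback--Leibler divergence between the laws of the first $t$ steps under $s$ and $s+\epsilon$ is at most $Cc_1^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence
\[
\min\{e_{t-1}(s)+e_t(s)+e_t(s+\epsilon),\,1/t\}\ge c\|\pi_{s+\epsilon}-\pi_s\|^2 .
\]
Indeed, this follows from the Lipschitz bound if the minimum equals $1/t$, and from Lemma~\ref{lem:two} otherwise. Integrate using \eqref{eq:separation}, and sum over $t$, to get
\[
\int_1^S\sum_{1\le t<T}\min\{e_t(s),1/t\}\,ds\ge c\log T.
\]
By Lemma~\ref{lem:bench}, the integrand is at most $C(1+\min\{\Reg_T,\log T\})$. This proves (a).

\paragraph{Part (b).}
This part follows the trade-off between information and cost used by \citet{cassel2020log} and \citet{simchowitz2020naive}. The component of $u$ orthogonal to $B_\phi$ has a cost and no effect. So $\pi_\phi(x)=p(x)B_\phi^\top$, where $p$ is the optimal controller of the scalar system $[\frac12\ \ 1]$ with controls in $[-1,1]$. By \eqref{eq:onto}, $p$ is not identically zero. Thus $\|\pi_\phi-\pi_{\phi+\epsilon}\|^2\ge c\epsilon^2$ for a suitable ball $K$ and small $\epsilon$.

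Let $\epsilon=c_1T^{-1/4}$ and $N(\phi)=\sum_{t<T}e_t(\phi)$. We have $|(B_\phi-B_{\phi+\epsilon})u_t^*|\le\epsilon^2$ under $\phi$. So the Kullback--Leibler divergence from the law under $\phi$ to the law under $\phi+\epsilon$ is at most
\[
\frac12\sum_{t<T}\E_\phi|(B_\phi-B_{\phi+\epsilon})u_t|^2\le\epsilon^2N(\phi)+\epsilon^4T.
\]
Suppose that $N(\phi)\le\sqrt T$. For small $c_1$, the total variation distance is then at most $1/4$. Also, $e_{t-1}(\phi)\le1$ for all but $\sqrt T$ values of $t$. Lemma~\ref{lem:two} gives
\[
N(\phi)+N(\phi+\epsilon)\ge c\sqrt T.
\]
This inequality also holds if $N(\phi)>\sqrt T$. By Lemma~\ref{lem:bench}, for large $T$ the regret is at least $c\sqrt T$ at one of $\phi$ and $\phi+\epsilon$. Integrating over $\phi$ proves (b).\qed

\end{document}
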